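# Limits of Automatic Debiasing: Completeness and the Existence of Orthogonal Instruments Are Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Debiased inference with conditional moment restrictions (CMRs) relies on Orthogonal Instrumental Variables (OR-IVs). We show that no algorithm constructs them in general, even if the law of the regressors and instruments is known exactly. Consider the partially linear IV model in which that law is a finite mixture of trivariate normals with rational parameters. Four properties are undecidable: completeness, identification of the structural parameter, existence of a nonzero OR-IV, and finiteness of the homoskedastic efficiency bound. This remains true for a certain fixed number of components. We also build one finite normal mixture, with computable parameters, that is identified and has a bounded, analytic, informative OR-IV. Its efficiency bound is a non-computable number, and no algorithm estimates an informative OR-IV at a computable rate. If the first-stage error in this design is bounded only in projected norm, uniform $\sqrt n$ estimation is possible, but no algorithm converges uniformly at a computable rate faster than the first stage. A computable bound on the $L^2$ norm of the error removes this last obstacle. Finally, for well-posed linear systems in two independent uniform covariates, with rational trigonometric polynomial coefficients, identification is decidable with two conditioning sets and undecidable with three.

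**Keywords:** Conditional Moment Restrictions; Debiased Inference; Completeness; Computability.

**JEL classification:** C14; C26; C36; C63.

## 1. Introduction

Many structural models are systems of conditional moment restrictions (CMRs) in a finite-dimensional parameter and some unknown functions. Before estimating such a model, a researcher wants to know whether it is identified, whether the parameter has a finite efficiency bound, and which moment is insensitive to errors in the estimated functions. These questions are still answered one model at a time. A growing literature tries to delegate the work to a computer.

Argañaraz (2025) extends this program to general CMRs, with endogenous regressors and different conditioning variables. Debiased moments are built there from Orthogonal Instrumental Variables (OR-IVs), which solve a linear functional equation. That paper estimates OR-IVs by a Lasso and derives a rate under approximate sparsity and an eigenvalue condition. It also notes that OR-IVs may fail to exist, and suggests checking this numerically or through an adjoint operator. Two questions follow. Can the check be performed by a general algorithm? And when informative OR-IVs exist, can some algorithm always estimate one at a usable rate?

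We answer both questions in the negative. The obstruction appears in the textbook partially linear IV model, with scalar variables and a known finite normal mixture as their law. We prove four results.

1. For normal mixtures with rational parameters, no algorithm decides completeness, identification of the structural parameter, existence of a nonzero OR-IV, or existence of an informative one. An algorithm that may revise its answer finitely many times fails as well (Theorem 1).
2. One finite normal mixture with computable parameters is identified and has a bounded, analytic, informative OR-IV. Yet no algorithm estimates any informative OR-IV at a computable rate, and the homoskedastic efficiency bound is not a computable number (Theorem 2).
3. In that design, let the first-stage error be at most $r_n$ in projected norm, for a computable sequence $r_n$, and otherwise unrestricted. An exact OR-IV gives uniform $\sqrt n$ estimation, while no algorithm attains a computable uniform rate $o(r_n)$. Any computable bound on the $L^2$ norm of the error restores the $\sqrt n$ rate for algorithms (Theorem 3).
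4. Different conditioning variables cause undecidability without any ill-posedness. For well-posed linear systems in two independent uniform covariates, with rational trigonometric polynomial coefficients, the threshold is exactly three conditioning sets (Theorem 4).

The first result bears on a question older than debiasing. Completeness is the standard identifying assumption in nonparametric IV, and many sufficient conditions for it are known. Theorem 1 shows that no effective list of checkable conditions can characterize it, even for bivariate normal mixtures.

Section 2 reviews related work. Sections 3 and 4 give the leading example, the definitions and the idea of the proofs. Sections 5–8 state the four theorems, and Section 9 concludes. All proofs are in the Supplementary Appendix.

## 2. Related Literature

First, we build on work on debiased moments. OR-IVs go back to the 2016 version of Chernozhukov, Escanciano, Ichimura, Newey, and Robins (2022). Argañaraz and Escanciano (2023) characterize when orthogonal moments exist and are informative. Chernozhukov, Newey, and Singh (2022), Bennett et al. (2022), and Argañaraz (2025) estimate debiasing terms automatically under approximation conditions. Frangakis et al. (2015) and Carone, Luedtke, and van der Laan (2019) seek to compute efficient influence functions numerically. We contradict none of these results. We show that they cannot be extended, with a guaranteed rate, to all smooth designs with positive information.

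Second, we contribute to the literature on completeness. Newey and Powell (2003), D'Haultfœuille (2011), and Hu and Shiu (2018) give sufficient conditions, and Andrews (2017) shows that $L^2$-completeness is generic. Canay, Santos, and Shaikh (2013) prove that it cannot be tested, because complete laws can be approximated by incomplete ones. Their argument concerns sampling error and does not say whether completeness can be verified once the law is known. The limits on semiparametric estimation in Ritov and Bickel (1990), Balakrishnan, Kennedy, and Wasserman (2023), and Jin and Syrgkanis (2025) are likewise statistical. In our Theorem 3 a good estimator exists but cannot be programmed.

Third, non-computability is known elsewhere in analysis and probability. Pour-El and Richards (1989) construct computable operators with non-computable eigenvectors, and Ackerman, Freer, and Roy (2019) construct computable laws with non-computable conditionals. Those objects are defined by running programs, whereas ours are finite sums of normal densities. Li (2023) proves that implication among conditional independence statements is undecidable.

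Our proofs borrow the arithmetic model of computation of Conway (1987) and its analysis by Endrullis, Grabmayer, and Hendriks (2009). Translating an arithmetic iteration into a functional equation is an idea of Berg and Meinardus (1994). Encoding a machine in the kernel of a Hilbert space operator appears in Grabowski (2015). To our knowledge, the realization of such equations by normal mixtures and the consequences for CMRs are new.

**Notation:** $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the $L^2$ norm and inner product, summed over coordinates for vector-valued functions. $\mathcal R(S)$ is the range of an operator $S$, and $S^*$ is its adjoint. We write $\widehat F(\omega)=\int F(t)e^{-i\omega t}dt$ and $q=e^{-2\pi^2}$. The constant $C$ may change from line to line.

## 3. Partially Linear IV with Normal Mixtures: A Motivating Example

**Example.** We observe scalars $(Y,D,V,Z)$ that satisfy
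$$\mathbb E[Y-\theta_0D-\eta_0(V)\mid Z]=0,\qquad \theta_0\in\mathbb R,\quad \eta_0\in L^2(V).\tag{3.1}$$
We call the law of $(D,V,Z)$ the *design*. A design is *rational* if it is a finite mixture of nondegenerate normal laws with rational weights, means and covariances. It is then described exactly by a finite list of integers.

An OR-IV in (3.1) is a function $\kappa\in L^2(Z)$ with $\mathbb E[\kappa(Z)\mid V]=0$. With a single normal component, a nonzero OR-IV exists if and only if $V$ and $Z$ are uncorrelated. Two components already give more. Let $V$ and $\zeta$ be independent standard normals, and let $Z$ equal $(V+\zeta)/4$ or $(V+\zeta)/4+1/2$ according to a fair coin. The OR-IVs are then the square-integrable functions with $\kappa(z+1/2)=-\kappa(z)$, that is, the Fourier series with odd frequencies. Further components will impose relations among the Fourier coefficients. $\square$

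## 4. Debiased Moments and Heuristics

### 4.1 General Setting

We consider linear systems
$$\mathbb E[Y_j-\theta_0D_j-\nu_j'\eta_0\mid Z_j]=0,\qquad j=1,\dots,J.\tag{4.1}$$
The $\nu_j$ are known bounded functions of the data. Each entry of $\eta_0$ is a square-integrable function of a specified subvector of the data. Define
$$Sb=\big(\mathbb E[\nu_j'b\mid Z_j]\big)_j,\qquad d=\big(\mathbb E[D_j\mid Z_j]\big)_j,\qquad I=\inf_b\|d-Sb\|^2 .$$

The set of OR-IVs is $\mathcal K=\overline{\mathcal R(S)}^{\perp}$. An OR-IV is *informative* if $\langle\kappa,d\rangle\ne0$, so that its moment depends on $\theta$. An informative OR-IV exists if and only if $I>0$. The parameter $\theta_0$ is identified if and only if $d\notin\mathcal R(S)$.

In the example, $Sb=\mathbb E[b(V)\mid Z]$. The design is *complete* if $S$ is injective on $L^2(V)$, and *boundedly complete* if $S$ is injective on bounded functions. When the residual has conditional variance one, $1/I$ is the efficiency bound of Ai and Chen (2003).

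### 4.2 Algorithms

An algorithm is a Turing machine, with no limit on time or memory. A property is *decidable* if an algorithm returns the correct answer on every input. It is *decidable in the limit* if an algorithm prints an infinite sequence of answers, all but finitely many of them correct. A real number, or a sequence of them, is *computable* if an algorithm approximates it to any requested precision.

A *computable estimator* is an algorithm that receives $n$, reads as many digits of the data and as many random bits as it wishes, and halts almost surely. It may know the design. It returns a rational number or, when it estimates a function, a *rational step function*: a finite rational combination of indicators of intervals with rational endpoints. Any output that can be computed to arbitrary $L^2$ precision can be rounded to this form. All data laws in Sections 5–7 have positive Lebesgue densities, so they share the same null sets.

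### 4.3 Heuristics

Within one normal component, conditional expectation smooths a function, shifts it and rescales its argument. On Fourier coefficients, rescaling multiplies the frequency, and averaging over shifts tests the frequency for divisibility. These two operations suffice to simulate any program, with its registers stored as exponents of primes.

A program needs several equations, while (3.1) provides one. We give each equation its own group of components and let the scale of the conditioning variable differ across groups. Hardy's uncertainty principle then prevents cancellation between groups. In this way one scalar conditioning variable imposes an entire system of CMRs.

## 5. Existence of OR-IVs

**Theorem 1.** *Consider any one of the following properties of a rational design in model (3.1):*

*(a) completeness, or bounded completeness;*

*(b) identification of $\theta_0$;*

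*(c) existence of a nonzero OR-IV;*

*(d) existence of an informative OR-IV, that is, $I>0$.*

*Then:*

*(i) The property is not decidable in the limit.*

*(ii) The property is undecidable along a computable sequence of rational designs that share the number of components, the weights and the means.*

*For (c) and (d), both statements hold among designs that identify $(\theta_0,\eta_0)$.*

Suppose that an effective list of checkable sufficient conditions covered all complete rational designs. One could answer "incomplete" until some condition was verified, which would decide completeness in the limit. Part (i) rules this out. The same argument applies to incompleteness, and to each of the other properties and their negations.

Data do not help. By Lemma 5 in the Appendix, a computable test that was given the true design and was correct with probability tending to one would also decide the property in the limit.

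## 6. Computation of the OR-IVs

A researcher might simply assume that an informative OR-IV exists. The next result shows that computing one can remain impossible when the assumption is true.

**Theorem 2.** *There is a design $P_*$, a finite normal mixture with rational means and covariances and computable weights, with the following properties. Let $Y$ be standard normal and independent of $(D,V,Z)$, so that $\theta_0=0$ and $\eta_0=0$.*

*(i) The pair $(\theta_0,\eta_0)$ is identified, and there is a bounded, real-analytic, informative OR-IV. In particular, $I>0$.*

*(ii) Let $c>0$, let $\mathcal K_c=\{\kappa\in\mathcal K:|\langle\kappa,d\rangle|\ge c\}$, and let $\delta_n\to0$ be a computable positive sequence. No computable estimator satisfies*
$$\inf_{\kappa\in\mathcal K_c}\|\hat\kappa_n-\kappa\|=O_p(\delta_n).$$

*(iii) The number $I$ is not computable.*

The weights of $P_*$ are rational functions of $e^{-2\pi^2}$, so its density is an elementary function. Part (ii) holds at this one law and excludes rates as slow as $1/\log\log n$.

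Argañaraz (2025, Section 7) obtains polynomial rates for OR-IVs under high-level conditions. At $P_*$, whenever the target OR-IV is informative, those conditions must fail for every implementation that runs on a computer. Changing the dictionary, or replacing the Lasso by kernels or neural networks, cannot repair this.

There is also a consequence for partial identification. Exchange the roles of $V$ and $Z$ in $P_*$, keep $Y$ independent, and consider $\mathbb E[Y-\eta(V)\mid Z]=0$ with $\|\eta\|\le1$. The solutions form the unit ball of the former space $\mathcal K$. The sharp bounds on $\mathbb E[D\eta(V)]$ are therefore $\pm\sqrt I$, which no algorithm can compute.

## 7. Estimation of the Parameter of Interest

An estimator of $\theta$ need not pass through an OR-IV, so Theorem 2 does not by itself rule out debiasing. We now treat $\theta$ directly. Keep the design $P_*$ and let
$$Y=\mathbb E[\theta D+\eta(V)\mid Z]+\xi,\qquad \xi\sim N(0,1)\text{ independent of }(D,V,Z).\tag{7.1}$$
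This submodel of (3.1) describes agents who act on their expectations given $Z$. We normalize a given first-stage estimate to zero, so that $\eta$ is its error. The guarantee on that error is in projected norm:
$$\Theta_n=\{(\theta,\eta):|\theta|\le1,\ \eta\in L^2(V),\ \|S\eta\|\le r_n\}.$$

**Theorem 3.** *Let $r_n\in(0,1]$ be a computable sequence, and let the data be iid from (7.1) with design $P_*$.*

*(i) An estimator based on an exact OR-IV has mean squared error at most $C/n$ on $\Theta_n$. A computable plug-in estimator has mean squared error at most $C(r_n^2+1/n)$ on $\Theta_n$.*

*(ii) For every computable estimator $\hat\theta_n$ and every computable positive sequence $\delta_n=o(r_n)$,*
$$\limsup_{n\to\infty}\ \sup_{(\theta,\eta)\in\Theta_n}\mathbb P_{\theta,\eta}\big(|\hat\theta_n-\theta|>\delta_n\big)\ge\tfrac12 .$$

*(iii) For every computable positive sequence $B_n$, some computable estimator has mean squared error at most $C/n$ on $\Theta_n\cap\{\|\eta\|\le B_n\}$. The constant $C$ does not depend on $B_n$.*

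For instance, take $r_n=n^{-1/3}$, which is faster than the usual $n^{-1/4}$ requirement. Debiasing with an exact OR-IV improves the rate to $n^{-1/2}$. No algorithm improves it even to $n^{-1/3}/\log\log n$.

The restriction to the projected norm matters. On $\Theta_n$ the observables have bounded variance, but $\|\eta\|$ and the variance of $Y-\theta D-\eta(V)$ are unbounded. Part (iii) shows that any computable bound removes the obstruction, however fast it grows. Such a bound is therefore unnecessary for the existence of a $\sqrt n$ estimator, yet without it no such estimator is computable.

The estimator in (iii) makes $\|S^*\kappa\|$ small and does not try to be close to an exact OR-IV. This is the bias-bounding principle of Donoho (1994) and Hirshberg and Wager (2021).

## 8. Different Conditioning Variables

Normal mixtures lead to ill-posed problems. We now remove ill-posedness, fix the law of the covariates, and vary only the restrictions.

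**Assumption 1.** *In (4.1):*

*(i) $X=(X_1,X_2)$ is uniform on $[0,1]^2$. Each $Z_j$, and the argument of each entry of $\eta_0$, is one of $X_1$, $X_2$ and $X$.*

*(ii) Each $D_j$ and each entry of $\nu_j$ is a polynomial with rational coefficients in $\cos2\pi X_c$ and $\sin2\pi X_c$, $c=1,2$.*

*(iii) There is $c_0>0$ such that $\|Sb\|\ge c_0\|b\|$ for all $b$.*

Under (iii) the range of $S$ is closed. Hence $\theta_0$ is identified if and only if an informative OR-IV exists.

**Theorem 4.** *Among systems that satisfy Assumption 1:*

*(i) Identification of $\theta_0$ is decidable if at most two of $X_1$, $X_2$ and $X$ are used as conditioning variables.*

*(ii) It is undecidable if all three may be used, even with $c_0=1/4$.*

The three sets have a simple role. Conditioning on $X$ lets a restriction shift Fourier frequencies. Conditioning on one covariate tests whether the frequency of the other is zero. Together they form a machine with two registers.

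## 9. Final Remarks

Completeness and positive information are usually treated as regularity conditions that could be verified if the law of the data were known. We have shown that no general verification procedure exists, even for normal mixtures. Where both conditions hold, informative OR-IVs and the efficiency bound may still be beyond every algorithm.

These are worst-case results. Our designs are built for the purpose, have many components and carry little information. They do not suggest that existing methods fail in typical applications. They show that a general automatic method needs assumptions beyond smoothness and positive information. Theorem 3(iii) indicates one workable route: bound the first-stage error and certify approximate orthogonality.

We have not tried to minimize the number of mixture components. We also do not know whether completeness is decidable when all components share one covariance matrix, or whether Theorem 4(i) extends to nested conditioning sets with more covariates.

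---

# Supplementary Appendix

## A. Preliminaries

A *program* in the sense of Conway (1987) is a finite list of positive fractions $\alpha_i/\beta_i$ in lowest terms. It maps an integer $k$ to $F(k)=k\alpha_i/\beta_i$, where $i$ is the first index with $\beta_i\mid k$. Let $A_i$ be the set of integers on which fraction $i$ is used, and let $H$ be the set on which none applies. The program *halts on* $k$ if the orbit of $k$ reaches $H$.

We use the following published results.

**(R1)** (Hardy, 1933.) If $|G(t)|\le Ce^{-at^2}$ and $|\widehat G(\omega)|\le Ce^{-b\omega^2}$, with $a,b>0$ and $ab>1/4$, then $G=0$ a.e.

**(R2)** (Endrullis, Grabmayer, and Hendriks, 2009.) The set of programs that halt on every positive integer is $\Pi^0_2$-complete. By Shoenfield's limit lemma (Soare, 1987), it is not decidable in the limit.

**(R3)** (Kleene; see Soare, 1987.) For $\iota=0,1$, let $K_\iota$ be the set of $m$ such that the $m$th Turing machine, on input $m$, halts with output $\iota$. No decidable set contains $K_1$ and is disjoint from $K_0$. In particular, $K_0\cup K_1$ is undecidable.

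**(R4)** (Minsky, 1967.) A *register machine* has two kinds of instruction. The first adds one to a register and moves to a given state. The second moves to one state if a register is zero, and otherwise subtracts one and moves to another state. Register machines compute all partial computable functions. It is undecidable whether a machine with two registers halts when started with both empty.

**(R5)** (Tarski, 1951.) The first-order theory of the ordered field of real numbers is decidable.

The next lemma is the classical argument of de Leeuw et al. (1956).

**Lemma 5.** *Let the data be iid with a positive density under which dyadic boxes have computable probabilities. Then the probability that the output of a computable estimator has a given decidable property is computable, uniformly in $n$ and in the descriptions of the law and the property.*

**Proof of Lemma 5:** Enumerate the finite records of digits and random bits after which the estimator halts. These are disjoint events with computable probabilities that sum to one. Stop when their total is certified to exceed $1-\epsilon$, and add the probabilities of those whose output has the property. $\blacksquare$

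## B. Realizing Functional Equations by Normal Mixtures

A *component* $(a,b,\sigma)$, with $\sigma>0$ and $\sigma\ge|a|$, is the law of $(X,T_0)$ where
$$X=aT_0+b+\sigma\zeta$$
and $T_0,\zeta$ are independent standard normals. A *block* is a finite mixture of components. We *stack* blocks $0,\dots,R$ by drawing $r$ uniformly, drawing $(X,T_0)$ from block $r$, and setting $T=3^{-r}T_0$. The law of $(X,T)$ is a finite mixture of nondegenerate normals.

**Lemma 6.** *Let $U=g(X)+\delta$, where $g\in L^2(X)$ and $\delta$ depends only on the component drawn. Then $\mathbb E[U\mid T]=0$ if and only if $\mathbb E[U\mid T_0]=0$ within every block.*

**Proof of Lemma 6:** Sufficiency is immediate. For necessity, let $G_r(t)$ be $\mathbb E[U\mid T=t,\text{block }r]$ times the density of $T$ in block $r$.

Consider a component of block $r$, with joint density $f(x,t)$ and marginals $f_X$, $f_T$. Given $X$, the variable $T$ is normal with variance $9^{-r}\sigma^2/(a^2+\sigma^2)\ge9^{-r}/2$. Thus $f(x,t)\le Cf_X(x)$, and the Cauchy–Schwarz inequality gives
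$$\int|g(x)+\delta|f(x,t)\,dx\le Cf_T(t)^{1/2}.$$
Conditioning on $X$ also gives $|\mathbb E[Ue^{-i\omega T}]|\le\mathbb E|U|\exp(-9^{-r}\omega^2/4)$ within the component. Summing over the components of the block,
$$|G_r(t)|\le C\exp(-9^rt^2/4),\qquad|\widehat G_r(\omega)|\le C\exp(-9^{-r}\omega^2/4).$$

If $\mathbb E[U\mid T]=0$, then $\sum_rG_r=0$. Suppose that $G_s=0$ for all $s<r$. Then $G_r=-\sum_{s>r}G_s$, so $|G_r(t)|\le C\exp(-9^{r+1}t^2/4)$. The product of the two exponents is $9/16>1/4$, and (R1) gives $G_r=0$. The claim follows by induction. $\blacksquare$

Call $u=(u_k)_{k\in\mathbb Z}$ *admissible* if $u_k=0$ for even $k$, $u_{-k}=\overline{u_k}$, and $\sum_kq^{2k^2}|u_k|^2<\infty$. For such $u$, put
$$g_u(x)=\sum_kq^{k^2}u_ke^{2\pi ikx}.$$
If $u$ is bounded, $g_u$ is bounded and real-analytic.

A *divisibility set* is a finite Boolean combination of sets $M\mathbb Z$ with $M\ge1$. Since $1\{M\mid k\}=M^{-1}\sum_{h=0}^{M-1}e^{2\pi ikh/M}$, its indicator can be written effectively as a finite sum
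$$1_A(k)=\sum_hc_he^{2\pi ikb_h},\qquad c_h,b_h\in\mathbb Q.\tag{B.1}$$

A *term* $(c,a,A,v)$ consists of a real number $c$, an odd positive integer $a$, a divisibility set $A$, and $v\in\{0,1\}$. Its value at $l\in\mathbb Z$ is
$$c\,q^{v(l/a)^2}u_{l/a}\quad\text{if }l/a\in A,\qquad 0\quad\text{otherwise.}$$
An *equation* is a finite list of terms. The sequence $u$ solves it if their values sum to zero for every $l$. A *system* is a finite list of equations.

We attach a stack of blocks to a system as follows.

- Block 0 is the equal mixture of $(\frac14,0,\frac14)$ and $(\frac14,\frac12,\frac14)$. Let $\Delta$ be the indicator of drawing the first of these.
- Each equation has its own block. For each of its terms $(c,a,A,v)$ and each $h$ in (B.1) with $cc_h\ne0$, the block has a component with slope $a$ and $\sigma^2=2a^2-1+v$. The intercept is $b_h$ if $cc_h>0$ and $b_h+\frac12$ if $cc_h<0$. The weight is $\lambda|cc_h|$, where $\lambda>0$ normalizes the block.

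An equation that produces no component is trivial and is dropped. Outside block 0 we have $\sigma\ge a\ge1$. All means and covariances are rational, and the weights are rational if every $c$ is.

**Lemma 7.** *For the stack attached to a system:*

*(i) A function $g\in L^2(X)$ satisfies $\mathbb E[g(X)\mid T]=0$ if and only if $g=g_u$ for an admissible solution $u$. Every admissible $u$ has $g_u\in L^2(X)$.*

*(ii) If $\eta\in L^2(T)$ and $\mathbb E[\theta\Delta+\eta(T)\mid X]=0$, then $\theta=0$ and $\eta=0$.*

**Proof of Lemma 7:** (i) By Lemma 6 we may treat the blocks separately. Let $X_0=(T_0+\zeta)/4$ and $\tilde g(x)=g(x)+g(x+\frac12)$. Block 0 requires $\mathbb E[\tilde g(X_0)\mid T_0]=0$. Multiply by $e^{i\omega T_0}$ and take expectations. Since $T_0\mid X_0\sim N(2X_0,\frac12)$, we get $\mathbb E[\tilde g(X_0)e^{2i\omega X_0}]=0$ for all $\omega$. So block 0 holds if and only if $\tilde g=0$, that is, if and only if $g=g_u$ for an admissible $u$.

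The periodization of a normal density is bounded. The Fourier series of $g_u$ therefore converges in $L^2$ under every component and can be integrated term by term. Within a component,
$$\mathbb E[e^{2\pi ikX}\mid T_0=t]=q^{\sigma^2k^2}e^{2\pi ik(at+b)}.$$
For odd $k$, adding $\frac12$ to $b$ changes the sign. Moreover, $(1+\sigma^2)k^2=2(ak)^2+vk^2$. By (B.1), the components of one term contribute
$$\lambda\sum_lq^{2l^2}\,(\text{value of the term at }l)\,e^{2\pi ilt}\tag{B.2}$$
to the conditional mean of $g_u(X)$ in their block. This series converges absolutely. The conditional mean thus vanishes if and only if $u$ solves the equation.

(ii) Let $f$ be the joint density of the first component of block 0, and let $\varphi$ be the $N(0,\frac18)$ density. Put $G(x)=\int\eta(t)f(x,t)\,dt$. Multiplying the hypothesis by the density of $X$ shows that
$$\Gamma(x)=\theta\varphi(x)+G(x)+G(x-\tfrac12)$$
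is a linear combination of functions $\int\eta(t)\tilde f(x,t)\,dt$, where $\tilde f$ runs over the components outside block 0. These have $\sigma\ge1$, so $|\widehat\Gamma(\omega)|\le Ce^{-\omega^2/2}$.

As in Lemma 6, $|G|\le C\varphi^{1/2}$, and hence $|\Gamma(x)|\le Ce^{-x^2}$. By (R1), $\Gamma=0$. In Fourier terms,
$$\theta e^{-\omega^2/16}+(1+e^{-i\omega/2})\widehat G(\omega)=0\quad\text{for all }\omega.$$
Taking $\omega=2\pi$ gives $\theta=0$. Then $\widehat G=0$ by continuity. Finally, $\widehat G(\omega)=e^{-\omega^2/32}\,\mathbb E[\eta(T_0)e^{-i\omega T_0/4}]$, so $\eta=0$. $\blacksquare$

## C. Proofs of Results in Section 5

Call a program *odd* if all its numerators and denominators are odd. For an odd program, $H$ and
$$A_i=\beta_i\mathbb Z\setminus\bigcup_{i'<i}\operatorname{lcm}(\beta_i,\beta_{i'})\mathbb Z$$
are divisibility sets, and so is $A_i'=(\alpha_i/\beta_i)A_i$. For each $i$, take the equation with terms $(1,\alpha_i,A_i,0)$ and $(-1,\beta_i,A_i',0)$. Setting $l=\alpha_ik$ shows that together these equations say
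$$u_k=u_{F(k)}\qquad\text{for all }k\notin H.\tag{C.1}$$

**Lemma 8.** *There are an odd program with all denominators greater than one, a finite set $\mathcal P$ of odd primes, and a computable sequence of integers $k_m>1$ with the following properties. All numerators, denominators and $k_m$ have their prime factors in $\mathcal P$. The orbit of $k_m$ ends at $1$ if $m\in K_1$, ends at an integer greater than $1$ if $m\in K_0$, and never ends otherwise.*

**Proof of Lemma 8:** This is Conway's encoding. By (R4), take a register machine that acts as follows on input $m$. If $m\in K_1$, it empties its registers and enters an accepting state. If $m\in K_0$, it enters a rejecting state. Otherwise it runs forever. After inserting idle states, no instruction leads to its own state.

Assign distinct odd primes to the states and registers, and let $\mathcal P$ collect them. Encode a configuration as its state prime times each register prime raised to the register's content. For a state $s$ acting on register $p$, list $ps'/s$ if it adds one and moves to $s'$. List $s'/(ps)$ followed by $s''/s$ if it subtracts one and moves to $s'$, or moves to $s''$ at zero. List $s'/s$ for an idle state, $1/s$ for the accepting state, and nothing for the rejecting state. On encoded configurations the program follows the machine step by step. Let $k_m$ encode the initial configuration. $\blacksquare$

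**Proof of Theorem 1:**

*Step 1: from systems to designs.* Consider a system with rational coefficients that is of one of two types. In type 0, the only admissible solution is zero. In type 1, there is a nonzero admissible solution $u^*$ with values in $\{0,1\}$. For each property we construct a rational design in which the property reveals the type. Let $\zeta'$ be a further independent standard normal.

(a) Set $(D,V,Z)=(\zeta',X,T)$. By Lemma 7(i), the design is complete in type 0. In type 1, $g_{u^*}$ violates even bounded completeness.

(b) Append one more block, with the single component $(0,0,1)$. Let $D$ be $\zeta'$ plus the indicator of that block, and set $(V,Z)=(X,T)$. Identification fails if and only if $\mathbb E[g(X)-D\mid T]=0$ for some $g\in L^2(X)$. By Lemmas 6 and 7(i), this means that $g=g_u$ for an admissible solution with $\mathbb E g_u(\zeta)=\sum_kq^{2k^2}u_k=1$. That is impossible in type 0. In type 1, a multiple of $u^*$ works.

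(c), (d) Set $(D,V,Z)=(\Delta+\zeta',T,X)$. Lemma 7(ii) shows that $(\theta_0,\eta_0)$ is identified. In type 0, $\mathcal K=\{0\}$. In type 1, $g_{u^*}\in\mathcal K$ and
$$\langle g_{u^*},d\rangle=\mathbb P(\Delta=1)\sum_kq^{9k^2/8}u^*_k>0 .$$

*Step 2: part (i).* Given any program, replace every prime by the next prime. This map is a multiplicative bijection from the positive integers to the odd positive integers. It yields an odd program that halts on all odd positive integers if and only if the original halts on all positive integers.

Take the system formed by (C.1) and the equation with the single term $(1,1,H,0)$, which says that $u=0$ on $H$. If the program halts on every odd positive integer, the system is of type 0. Otherwise it is of type 1, with $u^*$ the indicator of the odd $k$ on which the program does not halt. Part (i) follows from Step 1 and (R2).

*Step 3: part (ii).* Take the program of Lemma 8 and an odd prime $p\notin\mathcal P$. Multiply every fraction by $p$, and call the new map $\tilde F$. The sets $A_i$ and $H$ are unchanged, as is halting. The exponent of $p$ now counts the steps taken.

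Let $Q$ be the set of integers with no prime factor in $\mathcal P\cup\{p\}$. It is a divisibility set contained in $H$. For each $m$, impose
$$1\{k\notin Q\}\,u_k=\sum_{k':\,\tilde F(k')=k}u_{k'}+1\{k/k_m\in Q\}\,u_{k/k_m}\quad\text{for all }k,\qquad u=0\text{ on }H\setminus Q.\tag{C.2}$$
Let $\bar\beta=\prod_i\beta_i$. With $l=\bar\beta k$, the first relation is the equation with terms $(1,\bar\beta,\mathbb Z\setminus Q,0)$, $(-1,\bar\beta k_m,Q,0)$, and $(-1,\bar\beta p\alpha_i/\beta_i,A_i,0)$ for each $i$. The second is the equation with the single term $(1,1,H\setminus Q,0)$. Only the slope $\bar\beta k_m$ depends on $m$. The number of components, the weights and the means are therefore fixed.

For $k\in Q$ the first relation reads $0=0$. Off $Q$, induction on the exponent of $p$ shows that it determines $u$ from its values on $Q$. The points $j\tilde F^t(k_m)$, for $j\in Q$ and $t\ge0$ along the orbit, are distinct and lie outside $Q$. So the solution equals $u_j$ at $j\tilde F^t(k_m)$ and zero elsewhere off $Q$.

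If the orbit of $k_m$ ends, then for each $j$ its last point lies in $H\setminus Q$. Hence $u=0$ and the system is of type 0. Otherwise the indicator of $\{\pm1\}\cup\{\pm\tilde F^t(k_m):t\ge0\}$ solves (C.2), and the system is of type 1. Deciding the type would decide $K_0\cup K_1$, contrary to (R3). $\blacksquare$

## D. Proofs of Results in Sections 6 and 7

Take the program of Lemma 8. Consider the system formed by (C.1) and the equation with terms $(1,1,H,1)$ and $(-q,1,H,0)$. This last equation says that $(q^{k^2}-q)u_k=0$ on $H$, that is,
$$u_k=0\qquad\text{for }k\in H\setminus\{-1,1\}.\tag{D.1}$$
In the attached stack, set $(V,Z)=(T,X)$. Let $D$ be an independent standard normal plus the indicator that the component drawn comes from the term $(1,1,H,1)$. This defines $P_*$. Note that $0\le d\le1$.

**Lemma 9.** *There are uniformly computable, piecewise continuous functions $\mu_m$ and a computable sequence of rationals $L_m\ge1+\sup|\mu_m|$ such that*
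$$\mu_m-\iota d\in\overline{\mathcal R(S)}\qquad\text{whenever }m\in K_\iota,\quad\iota=0,1 .$$

**Proof of Lemma 9:** By Lemma 7(i), $\mathcal K$ consists of the $g_u$ with $u$ admissible and satisfying (C.1) and (D.1). All denominators exceed one, so $\pm1\in H$. Integrating (B.2) over $T_0$ and using (D.1),
$$\langle g_u,d\rangle=\frac{\lambda}{R+1}\sum_{k\in H}q^{4k^2}u_k=c_*\operatorname{Re}u_1,\qquad c_*=\frac{2\lambda q^4}{R+1}>0,\tag{D.2}$$
where $\lambda$ normalizes the block of (D.1). Let $f_Z$ be the density of $Z$, and put
$$\mu_m(z)=c_*\,q^{-k_m^2}\cos(2\pi k_mz)\,1\{0\le z\le1\}\big/f_Z(z).$$
Since $f_Z$ is explicit and positive on $[0,1]$, a bound $L_m$ can be computed. Also $\langle g_u,\mu_m\rangle=c_*\operatorname{Re}u_{k_m}$.

By (C.1), (D.1) and Lemma 8, $u_{k_m}=\iota u_1$ when $m\in K_\iota$. Thus $\mu_m-\iota d$ is orthogonal to $\mathcal K$. $\blacksquare$

**Proof of Theorem 2:** (i) Let $u_k=1$ if $k$ is odd and the orbit of $|k|$ ends at $1$, and let $u_k=0$ otherwise. Then $u$ is admissible and satisfies (C.1) and (D.1). The OR-IV $g_u$ is bounded and real-analytic, and it is informative by (D.2). It identifies $\theta_0$. Lemma 7(ii), with $\theta=0$, then identifies $\eta_0$.

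(ii) We may assume that $c$ is rational. If the claim failed, there would be integers $C$ and $n_0$ such that, for every $n\ge n_0$, the distance from $\hat\kappa_n$ to $\mathcal K_c$ is less than $C\delta_n$ with probability at least $0.9$.

Given $m$, search for $n\ge n_0$ with $C\delta_nL_m<c/4$. By Lemma 9, with probability at least $0.9$,
$$|\langle\hat\kappa_n,\mu_m\rangle|>3c/4\ \text{ if }m\in K_1,\qquad|\langle\hat\kappa_n,\mu_m\rangle|<c/4\ \text{ if }m\in K_0 .$$
From any possible output, compute a rational within $c/8$ of $|\langle\hat\kappa_n,\mu_m\rangle|$. By Lemma 5, compute within $0.1$ the probability that this rational exceeds $c/2$. Accept $m$ if the result exceeds $1/2$. This procedure halts for every $m$, accepts $K_1$ and rejects $K_0$, contrary to (R3).

(iii) Let $\kappa^*$ be the projection of $d$ on $\mathcal K$. Then $\langle\kappa^*,d\rangle=I>0$ and
$$\|d-Sb-\kappa^*\|^2=\|d-Sb\|^2-I .$$
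For a rational step function $b$, the function $d-Sb$ is bounded and explicit, and its norm is computable. Such $b$ are dense in $L^2(V)$. If $I$ were computable, a search would find $b$ for which the right-hand side is below $n^{-2}$. Rounding $d-Sb$ would give a rational step function within $2/n$ of $\kappa^*$, contrary to (ii). $\blacksquare$

**Proof of Theorem 3:** On $\Theta_n$ we have $\mathbb EY^2\le5$. For a bounded $\kappa$ with $\langle\kappa,d\rangle\ne0$, the estimator $\hat\theta_\kappa=n^{-1}\sum_i\kappa(Z_i)Y_i/\langle\kappa,d\rangle$ therefore satisfies
$$\mathbb E(\hat\theta_\kappa-\theta)^2\le\frac{\langle\kappa,S\eta\rangle^2+5\sup|\kappa|^2/n}{\langle\kappa,d\rangle^2}.\tag{D.3}$$
Rounding the estimator to precision $1/n$ does not affect the bounds below.

(i) Apply (D.3) to the bounded OR-IV of Theorem 2(i), and then to $\kappa=d$.

(ii) Suppose that the supremum is at most $\frac12-2\epsilon$ for all $n\ge n_0$, where $\epsilon>0$ is rational. Given $m$, search for $n\ge n_0$ and a rational $t$ with $2\delta_n<t<r_n/L_m$. The search ends because $\delta_n=o(r_n)$. Let $\mathbb Q_m$ be the law of $n$ observations with design $P_*$ and $Y=t\mu_m(Z)+\xi$. This law is computable from $m$.

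Let $m\in K_\iota$. By Lemma 9, there are $\eta_1,\eta_2,\dots$ in $L^2(V)$ with $S\eta_s\to t(\mu_m-\iota d)$. The limit has norm at most $tL_m<r_n$, and $t\le1$. So $(\iota t,\eta_s)\in\Theta_n$ for large $s$. The Kullback–Leibler divergence between the corresponding law and $\mathbb Q_m$ is $\frac n2\|\iota td+S\eta_s-t\mu_m\|^2$, which tends to zero. By Pinsker's inequality,
$$\mathbb Q_m\big(|\hat\theta_n-\iota t|>\delta_n\big)\le\tfrac12-2\epsilon .$$

Hence $\mathbb Q_m(\hat\theta_n>t/2)$ is at least $\frac12+2\epsilon$ for $m\in K_1$ and at most $\frac12-2\epsilon$ for $m\in K_0$. By Lemma 5, this probability can be computed within $\epsilon$ for every $m$. Comparing the result with $\frac12$ contradicts (R3).

(iii) Scale the bounded OR-IV to a function $\kappa_0$ with $\langle\kappa_0,d\rangle=2$, and fix an integer $M>\sup|\kappa_0|$. Search for a rational step function $\kappa$ with
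$$\sup|\kappa|\le M,\qquad\langle\kappa,d\rangle>1,\qquad\|S^*\kappa\|<1/(\sqrt nB_n).$$
The last two conditions are strict inequalities between computable numbers, so they can be certified when true. Since $S^*$ is a contraction and $S^*\kappa_0=0$, they hold for every sufficiently good $L^2$ approximation of $\kappa_0$. The search therefore ends. For $\|\eta\|\le B_n$ we have $|\langle\kappa,S\eta\rangle|\le n^{-1/2}$, and (D.3) is at most $(1+5M^2)/n$. $\blacksquare$

## E. Proof of the Result in Section 8

**Proof of Theorem 4(i):** We must decide whether $Sb=d$ has a solution $b=(b_{12}(X),b_1(X_1),b_2(X_2))$. Sort the equations into a *joint group*, which conditions on $X$, and *groups 1 and 2*, which condition on $X_1$ and $X_2$. By symmetry, we may assume that the joint group or group 2 is empty. "Polynomial" means trigonometric polynomial.

*Step 1: eliminating $b_{12}$.* Write the joint group as $Ab_{12}+B_1b_1+B_2b_2=d_{12}$. Apply Assumption 1(iii) to $b_{12}=\chi(X)\cos2\pi N(X_1+X_2)$ and $b_1=b_2=0$, where $\chi$ is a polynomial. For large $N$, groups 1 and 2 vanish and the inequality becomes $\|A\chi\|\ge c_0\|\chi\|$. By density and continuity, $A'A\ge c_0^2\,\mathrm{Id}$ at every point. In particular, there is no $b_{12}$ if the joint group is empty.

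The joint group is thus equivalent to
$$b_{12}=(A'A)^{-1}A'(d_{12}-B_1b_1-B_2b_2),\qquad \Pi\,(B_1b_1+B_2b_2-d_{12})=0,$$
where $\Pi=\det(A'A)\{\mathrm{Id}-A(A'A)^{-1}A'\}$ is a polynomial matrix. Substitute the first relation into the other groups. The reduced operator on $(b_1,b_2)$ is still bounded below. Its coefficients are quotients of polynomials with nonvanishing denominators. They are polynomials in the joint group, and in all groups if the joint group is empty.

*Step 2: $b_2$ lies in a known finite-dimensional space.* At most one nonempty group has $X_2$ among its conditioning variables, and its coefficients are polynomials. Write it as $C_2(X)b_2(X_2)=h_2$. Whatever $b_1$ is, $h_2$ is a polynomial in $X_2$ of known degree, with coefficients that may depend on $X_1$.

Apply the lower bound to $b_1=0$ and $b_2=\chi(X_2)\cos2\pi NX_2$. As $N\to\infty$, group 1 tends to zero by the Riemann–Lebesgue lemma and dominated convergence. Hence $M_2=\mathbb E[C_2'C_2\mid X_2]$ is invertible everywhere. Every solution therefore has $b_2=M_2^{-1}p_2$, where $p_2=\mathbb E[C_2'h_2\mid X_2]$ is a polynomial of known degree.

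*Step 3: the form of $b_1$.* If the joint group is empty, Step 2 applies to $b_1$ by symmetry. If group 2 is empty, then for given $p_2$ the whole reduced system reads $C_1(X)b_1(X_1)=h_1(X;p_2)$, with $C_1$ and $h_1$ continuous. The lower bound with $b_2=0$ shows that $M_1=\mathbb E[C_1'C_1\mid X_1]$ is invertible everywhere. Hence $b_1=M_1^{-1}\mathbb E[C_1'h_1\mid X_1]$.

*Step 4: deciding.* In both cases the candidate solutions are continuous and indexed by finitely many real numbers. It remains to decide whether one of them satisfies the equations at every point.

Each integral that occurs is over a single covariate $x$, and its integrand is rational in $z=e^{2\pi ix}$ with no pole on the unit circle. It therefore equals the sum of the residues inside the circle of some quotient $P(z)/W(z)$ of known degrees. Factor $W=W_{\rm in}W_{\rm out}$ according to the location of the roots, with $W_{\rm in}$ monic of degree $k$. Write $P=P_{\rm in}W_{\rm out}+P_{\rm out}W_{\rm in}$ with $\deg P_{\rm in}<k$. The sum of residues is the coefficient of $z^{k-1}$ in $P_{\rm in}$, or zero if $k=0$.

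Taking a disjunction over $k$ and separating real and imaginary parts, this defines each integral by a first-order formula over the reals. Existence of a solution is thus a first-order sentence with rational coefficients, and (R5) decides it. $\blacksquare$

**Proof of Theorem 4(ii):** Take a two-register machine with states $1,\dots,N$, initial state $1$ and halting state $N$. State $s<N$ acts on register $c(s)$. An adding state moves to $s^+$. A testing state moves to $s^0$ if the register is zero, and otherwise subtracts one and moves to $s^-$.

We use complex-valued functions. Separating real and imaginary parts gives a real system as in Assumption 1, with the same norms. Let $z_c=e^{2\pi iX_c}$, and let $\mathbf e_s$ be the unit vectors of $\mathbb C^N$. The unknowns are $g=(g_1(X),\dots,g_N(X))$ and, for each testing state, a function $h_s(X_{3-c(s)})$. For testing states put $(Eg)_s=\mathbb E[g_s\mid X_{3-c(s)}]$, and define
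$$L(g,h)=\sum_{s\text{ adding}}z_{c(s)}\,g_s\,\mathbf e_{s^+}+\sum_{s\text{ testing}}\big\{h_s\,\mathbf e_{s^0}+\bar z_{c(s)}(g_s-h_s)\,\mathbf e_{s^-}\big\}.$$
Then $\|L\|\le3N$. With $\gamma=1/(12N)$, consider the system with
$$S(g,h)=\big(g-\gamma L(g,h),\ \ h-Eg,\ \ g_N\big),\qquad d=(\mathbf e_1,0,0).$$
The first and third entries condition on $X$, and each coordinate of the second conditions on one covariate.

The map $(g,h)\mapsto(g,h-Eg)$ has an inverse of norm at most $2$. So the first two entries of $S(g,h)$ already have norm at least $(\frac12-3N\gamma)\|(g,h)\|=\frac14\|(g,h)\|$. This verifies Assumption 1(iii). It also shows that the first two entries of $S(g,h)=d$ have at most one solution.

Start the machine with empty registers. If at time $t$ it is in state $s$ with contents $(k_1,k_2)$, put $\chi_t=z_1^{k_1}z_2^{k_2}\mathbf e_s$. Put $\chi_t=0$ at all times after the halting time. Integrating out $X_c$ preserves a monomial when $k_c=0$ and annihilates it otherwise. Hence $L(\chi_t,E\chi_t)=\chi_{t+1}$.

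The unique solution of the first two entries is therefore $g=\sum_{t\ge0}\gamma^t\chi_t$ and $h=Eg$. It satisfies the third entry, $g_N=0$, if and only if the machine never halts. So $\theta_0$ is identified if and only if the machine halts, which is undecidable by (R4). $\blacksquare$
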